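\documentclass[journal]{IEEEtran}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\slot}{\operatorname{slot}}

\begin{document}

\title{Universality of Constant-Query Isomorphism Testing for Boolean Functions, with Applications to Subpopulation Invariants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Which Boolean functions can be recognized, up to a relabeling of their variables, from a constant number of their values? We prove that after polynomial padding and a vanishing modification, every efficiently computable function can. For an absolute constant $c>0$, any function on $n$ variables with a circuit of size $n^c$ can be changed on a fraction $\delta\ge n^{-c}$ of its inputs so that isomorphism to it is testable with $O(1/\varepsilon)$ non-adaptive queries. The number of queries does not depend on $n$, on $\delta$ or on the circuit, and the tester tolerates errors of rate $\Omega(\delta\varepsilon)$. Both the polynomial bound on the circuit size and the linear dependence of the tolerance on $\delta$ are necessary. It follows that all $k$-juntas are close to testable functions up to a threshold of order $k=\log n$. Under a standard cryptographic assumption, no efficiently checkable criterion describes the functions that are close to testable ones. In particular, Fourier degree, circuit depth and influence do not prevent a slightly modified subpopulation function from being identified by an invariant of bounded order.
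\end{abstract}

\section{Introduction}
The expressive power of a permutation-invariant model is usually measured by the objects that it can tell apart. For Graph Neural Networks (GNNs) the ideal is graph isomorphism, and the practical yardstick is the Weisfeiler--Leman (WL) hierarchy \cite{xu,morris}. Motivated by fairness, Pal \cite{pal} proposed a finer benchmark. A family of subpopulations of $n$ nodes is a Boolean function of $n$ variables, and two families are equivalent if a relabeling of the nodes turns one into the other. This is \emph{Subpopulation Boolean Isomorphism} (SBI). Since a truth table has $2^n$ entries, one wants to know which functions can be identified by inspecting few of them. Circuit class, Fourier degree and influence are put forward in \cite{pal} as the relevant measures of difficulty.

The same question has been studied in property testing since the work of Fischer, Kindler, Ron, Safra and Samorodnitsky \cite{fkrss}. The aim there has been a structural description, up to small distance, of the functions whose isomorphism class is testable with a constant number of queries \cite{bwy,cfgm}.

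In this work we show that these functions are universal. Take any Boolean circuit and pad it with polynomially many irrelevant variables. After a change on a vanishing fraction of the inputs, its isomorphism class becomes testable with $O(1/\varepsilon)$ queries (Theorem~\ref{thm:main}). Conversely, the testable functions on $n$ variables are covered by $2^{\mathrm{poly}(n)}$ small balls (Theorem~\ref{thm:cover}). The boundary of approximate testability therefore separates functions with small circuits from random functions, and describing it runs into the natural proofs barrier (Corollary~\ref{cor:natural}).

\section{Related Work and Background}
\subsection{Expressive Power of GNNs}
Message passing is bounded by the $1$-WL test, and higher-order networks gain power by examining tuples of nodes \cite{xu,morris}. The SBI framework \cite{pal} passes from graphs to families of node sets. The invariants that we study examine bounded tuples of such sets. We take the question from \cite{pal}, but use none of its theorems.

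\subsection{Testing Function Isomorphism}
A $k$-junta is a function of at most $k$ of its variables. Isomorphism to a $k$-junta is testable with $\mathrm{poly}(k)$ queries \cite{fkrss}. In fact $O(k\log k)$ queries suffice, and most $k$-juntas need $\Omega(k)$ \cite{abcgm}. The parity of $k\le n/2$ variables needs $\Omega(k)$ queries \cite{bbm}, and Blais and O'Donnell \cite{bo} gave a growing lower bound for juntas that depend strongly on $k$ variables.

The broadest published positive result covers \emph{partially symmetric} functions, which are symmetric in all but a constant number of variables. It is due to Blais, Weinstein and Yoshida \cite{bwy} and to Chakraborty, Fischer, Garc\'ia-Soriano and Matsliah \cite{cfgm}. Both groups conjectured that every testable function is close to one of this kind, in analogy with Fischer's theorem for dense graphs \cite{fischer}. Our results exclude this criterion unconditionally, and exclude every efficient replacement under a cryptographic assumption.

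\subsection{Proofs Inside the Tested Object}
A string can be made testable by attaching a proof of proximity to it \cite{bghsv,dr}. This idea is used by Fischer and Fortnow \cite{ff} and by Dinur, Goldreich and Gur \cite{dgg}. In those works the tester knows the meaning of every position. Here the variables are permuted, and the tester learns only $O(1)$ bits about the permutation. It must still verify that the proof refers to distinct variables, because identifying just two of them can change a function on half of its inputs. Sections~\ref{sec:system} and \ref{sec:store} deal with these difficulties.

The coding in Section~\ref{sec:code} follows the standard construction of probabilistically checkable proofs \cite{as,almss}. Linear versions with strong soundness appear in \cite{gs,ggk}, and we prove the exact form that we need. Functions that vary with the Hamming weight were considered in \cite{cfgm}. In spirit, our theorem is closest to the universality of finitely forcible graphons \cite{ckm,klns}.

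\section{Preliminaries}
Let $Q=\{-1,1\}^n$, and let $|x|$ count the coordinates of $x$ equal to $-1$. For a function $f$ on $Q$ and $\pi\in S_n$, put $f^\pi(x)=f(x_{\pi(1)},\dots,x_{\pi(n)})$. We write $\dist$ for relative Hamming distance and
\[
\Delta(h,f)=\min_{\pi\in S_n}\dist(h,f^\pi).
\]
Circuits consist of NAND gates of fan-in two. Their size counts the gates and the input variables that are used.

We regard $Q$ as a subset of $\F_3^n$. Every function $Q\to\F_3$ is a unique multilinear polynomial, and \emph{degree} refers to this polynomial. Let $\mathcal P_e$ be the space of functions of degree at most $e$. A nonzero member of $\mathcal P_e$ is nonzero on at least a $2^{-e}$ fraction of $Q$. The degree of an array of functions is the largest degree of an entry.

For every $b$ there is a linear code $\F_3^b\to\F_3^\ell$ with $\ell=O(b^2)$ and relative distance at least $1/3$: concatenate a Reed--Solomon code with a Hadamard code. A non-adaptive test is \emph{linear} if, for each outcome of its randomness, the accepted answers form an $\F_3$-subspace.

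The construction uses three published tests.
\begin{itemize}
\item \emph{Linearity} \cite{blr}. For a function $p$ from a finite $\F_3$-space to $\F_3$, the equation $p(u)+p(v)=p(u+v)$ fails with probability at least a constant times the distance from $p$ to the linear functions.
\item \emph{Lines} \cite[Thm.~13]{fs}. Let $F$ be a finite field with $|F|\ge C'e$, for a suitable absolute constant $C'$. Let $p:F^k\to F$, and let $p_{v,v'}$ be univariate polynomials of degree at most $e$. If $\Pr_{v,v',\xi}[p_{v,v'}(\xi)\ne p(v+\xi v')]\le\eta\le1/10$, then $p$ is within $2\eta$ of a polynomial of total degree at most $e$.
\item \emph{Degree on the cube} \cite[Thm.~3.1 and Sec.~4]{bss}. For fixed $e$ and $\beta>0$, there is a non-adaptive test with $O(1)$ queries that always accepts members of $\mathcal P_e$. It rejects functions at distance more than $\beta$ from $\mathcal P_e$ with probability at least $3/4$.
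\end{itemize}

The next identity is a variant of the decoding identity of \cite{bss}. Given disjoint sets $B_1,B_2,\dots\subseteq[n]$, let $x^Z$ denote $x$ with the coordinates in $\bigcup_{i\in Z}B_i$ negated.

\begin{lemma}\label{lem:identity}
Let $K>e$ be a power of $3$. For $P\in\mathcal P_e$, $x\in Q$ and disjoint sets $B_1,\dots,B_{K+e}$,
\begin{equation}\label{eq:identity}
P(x)=\sum_{Z\subseteq[K+e],\ |Z|=K}P(x^Z).
\end{equation}
\end{lemma}
\begin{proof}
The value $P(x^Z)$ is a polynomial of degree at most $e$ in the $0/1$ indicator vector of $Z$. A multilinear monomial of degree $j$ sums to $\binom{K+e-j}{e}$. Since $(1+\xi)^K=1+\xi^K$ over $\F_3$, this is congruent to $\binom{e-j}{e}$, which is $1$ for $j=0$ and $0$ otherwise.
\end{proof}

\begin{lemma}\label{lem:degree}
For fixed $e$, there is a linear test with $O(1)$ queries, each uniform on $Q$, that accepts $\mathcal P_e$ and rejects any $p$ with probability $\Omega(\dist(p,\mathcal P_e))$.
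\end{lemma}
\begin{proof}
Take $K$ as above and $\beta=\frac12\binom{K+e}{K}^{-1}$. Run the test of \cite{bss}, multiplying all its queries by one uniform sign vector. This preserves $\mathcal P_e$, makes each query uniform, and handles distances above $\beta$.

Also check \eqref{eq:identity} at a uniform $x$. To choose the sets, throw the coordinates independently into $2K$ cells and use the first $K+e$ cells. Given $x$, each $x^Z$ is uniform. Suppose $\dist(p,P)\le\beta$ with $P\in\mathcal P_e$. Whenever $p(x)\ne P(x)$, the check fails with probability at least $1/2$.

Finally, accept exactly when all answers agree with some member of $\mathcal P_e$. This makes the test linear and can only increase rejection.
\end{proof}

\begin{lemma}\label{lem:vector}
Let $\mathcal C$ be a linear code of relative distance at least $\rho$ over a finite field. Suppose every linear combination of words $w_1,\dots,w_t$ is within $\beta<\rho/3$ of $\mathcal C$. Then the $w_i$ simultaneously agree with codewords outside a $2\beta$ fraction of the positions.
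\end{lemma}
\begin{proof}
Since $3\beta<\rho$, the nearest codeword depends linearly on the combination. At a position where some $w_i$ differs from its nearest codeword, a random combination does so with probability at least $1/2$. Average over the combinations.
\end{proof}

\section{Universality of Testable Boolean Functions}
\begin{definition}[Isomorphism Tester]
An $(\varepsilon_0,\varepsilon)$-tester for $f:Q\to\{0,1\}$ is a randomized algorithm that queries an unknown $h:Q\to\{0,1\}$. It accepts with probability at least $2/3$ if $\Delta(h,f)\le\varepsilon_0$, and rejects with probability at least $2/3$ if $\Delta(h,f)\ge\varepsilon$. For $\varepsilon_0=0$ we call it an $\varepsilon$-tester.
\end{definition}

\begin{theorem}[Universality]\label{thm:main}
There are absolute constants $c,C,n_0>0$ with the following property. Let $n\ge n_0$, let $g:Q\to\{0,1\}$ have a circuit of size at most $n^c$, and let $n^{-c}\le\delta\le1$. Then there is $f:Q\to\{0,1\}$ such that:
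\begin{enumerate}
\item $\dist(f,g)\le\delta$;
\item for every $\varepsilon\in[n^{-c},1]$, the function $f$ has a non-adaptive $(\delta\varepsilon/C,\varepsilon)$-tester with at most $C/\varepsilon$ queries;
\item $\dist(f,f^\pi)\ge\delta/C$ for every $\pi\ne\mathrm{id}$.
\end{enumerate}
\end{theorem}

The proof has four steps. We first give equations in far fewer than $n$ unknown polynomials which force a naming of all $n$ variables. We then encode their solutions, together with the computation of $g$, in locally testable tables. Next we store these tables on different Hamming weights, which no relabeling can disturb. The tester then reads all tables at a common point by means of Lemma~\ref{lem:identity}.

\subsection{A Small System That Names Every Variable}\label{sec:system}
Fix an integer $d\ge100$, and let $n$ be large in terms of $d$. Put
\[
D=2d+2,\qquad m=D+2,\qquad r=\lceil n^{1/d}\rceil .
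\]
Let $\Phi\in\F_3^{r\times\ell}$ generate a code of relative distance at least $1/3$, with $r\le\ell=O(r^2)$. Put $s=dm\ell$ and $\gamma=1/(8dm)$. Let $A$ consist of the first $n-s$ elements of $[r]^d$ in lexicographic order.

The unknowns are functions $Q\to\F_3$. There are $s$ unknowns $y_t$, indexed by $[d]\times[m]\times[\ell]$, which we identify with $[s]$. They define $m\times r$ matrices $U_1,\dots,U_d$ and a function $L$ by
\[
U_j(i,a)=\sum_{b\le\ell}\Phi(a,b)\,y_{j,i,b},\qquad L=\sum_t y_t .
\]
There is also an array $T$ indexed by $[m]^d$, an unknown $\sigma$, and auxiliary arrays. Write $B\cdot_jH$ for the result of applying a matrix $B$ to the $j$th index of an array $H$. Put $\mathbf U=U_1\otimes\dots\otimes U_d$, and let $\mathrm{Dg}:\F_3^{r\times r}\to\F_3^r$ extract the diagonal. The equations, for all $t\in[s]$ and $j\in[d]$, are
\begin{gather}
y_t^2=1,\qquad T=U_j\cdot_jH_j,\label{eq:base}\\[3pt]
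\begin{gathered}
S_0=T,\qquad S_{j-1}=U_j\cdot_jH_j',\\
S_j=\mathbf 1^{\top}\cdot_jH_j',\qquad S_d+L=\sigma,
\end{gathered}\label{eq:sum}\\[3pt]
\begin{gathered}
W_0=T\otimes T,\qquad W_{j-1}=(U_j\otimes U_j)\cdot_jH_j'',\\
W_j=(U_j\,\mathrm{Dg})\cdot_jH_j'',\qquad W_d=\mathbf U\mathbf 1_A .
\end{gathered}\label{eq:square}
\end{gather}
Here $T\otimes T$ is an array with $d$ indices, each in $[m]^2$. The equations determine the shapes of the auxiliary arrays $H_j,H_j',H_j'',S_j,W_j$. Each has at most one index of unbounded range, and that range is $[r]$ or $[r]^2$.

The set $A$ is a disjoint union of at most $d$ boxes. Thus each entry of $\mathbf U\mathbf 1_A$ is a sum of at most $d$ products of $d$ linear forms in $y$. Add auxiliary unknowns for the partial products and for the entries of $U_j\otimes U_j$. The system is now quadratic and has $O_d(r^2)$ unknowns.

\begin{definition}[Admissible Solution]
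An admissible solution satisfies the equations at every $x\in Q$ and has $\sigma=\sum_vx_v$. In addition, $\deg y\le1$, $\deg T\le d+1$, and all other unknowns have degree at most $D$.
\end{definition}

The \emph{standard solution} $P_*$ is defined as follows. Put $y_t=x_t$. List the remaining $n-s$ variables as $M_\alpha$ for $\alpha\in A$, and put $M_\alpha=0$ for $\alpha\notin A$. Let $T=\mathbf UM$. Chain \eqref{eq:sum} replaces the factors $U_j$ by $\mathbf 1^\top$ one at a time. Chain \eqref{eq:square} starts from $\bigotimes_j(U_j\otimes U_j)$ applied to $M\otimes M$, and replaces the factors by $U_j\,\mathrm{Dg}$ one at a time. Each of $H_j,H_j',H_j''$ is the corresponding product with its $j$th factor omitted. These formulas give
\begin{equation}\label{eq:ends}
S_d=\sum_\alpha M_\alpha,\qquad W_d=\mathbf U\,(M_\alpha^2)_\alpha .
\end{equation}
All degrees are at most $D$, so $P_*$ is admissible.

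\begin{theorem}\label{thm:rigid}
If $L$ depends on at least $(1-\gamma)s$ variables in an admissible solution, then that solution is $P_*^\pi$ for exactly one $\pi\in S_n$.
\end{theorem}

The hypothesis is approximate and can be checked by sampling, whereas the conclusion is exact.

\begin{proof}
An affine function on $Q$ with two nonzero linear coefficients takes all three values of $\F_3$. It follows that the nowhere vanishing affine functions are $\pm1$ and $\pm x_v$. Each $y_t$ is one of these.

Call $t$ \emph{private} if $y_t=\pm x_v$ and no other $y_{t'}$ involves $x_v$. If $b$ indices are not private, then $L$ depends on at most $s-b/2$ variables. Hence $b\le2\gamma s=\ell/4$. Let $Y_{j,i}$ be the set of variables belonging to the private indices $(j,i,\cdot)$, and put $Y_j=\bigcup_iY_{j,i}$. A variable of $Y_{j,i}$ occurs only in row $i$ of $U_j$. Since $\ell/4<\ell/3$, every nontrivial $\F_3$-combination of the entries of that row involves a variable of $Y_{j,i}$.

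\textbf{1. Multiplication by $U_j$ raises the degree.}
Let $p=(p_a)_{a\le r}$ be a nonzero vector of functions whose monomials each contain fewer than $m$ variables of $Y_j$. We claim that
\begin{equation}\label{eq:raise}
\deg(U_jp)=\deg p+1 .
\end{equation}
Among the monomials of top degree in $p$, choose $x^I=\prod_{v\in I}x_v$ with $|I\cap Y_j|$ largest. Let $\lambda_a$ be its coefficient in $p_a$. There is a row $i$ with $I\cap Y_{j,i}=\emptyset$. Choose $v\in Y_{j,i}$ that occurs in $\sum_a\lambda_aU_j(i,a)$.

Consider the coefficient of $x^{I\cup\{v\}}$ in $(U_jp)_i$. For reasons of degree, each contribution multiplies a variable $x_u$ from row $i$, with $u\in I\cup\{v\}$, by the monomial $x^{(I\cup\{v\})\setminus\{u\}}$ of $p$. The total for $u=v$ is nonzero. If $u\in I\cap Y_j$, then $x_u$ does not occur in row $i$. If $u\in I\setminus Y_j$, then the required monomial has top degree and more variables of $Y_j$ than $x^I$, so it does not occur in $p$. This proves \eqref{eq:raise}.

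In particular, $U_j$ is injective on vectors of degree at most $D+1$. Applying this twice, $U_j\otimes U_j$ is injective in degree at most $D$.

\textbf{2. We have $T=\mathbf UM$ with $\deg M\le1$.}
Fix the variables outside $\bigcup_jY_j$. Let $\mathcal F_j$ be the space of functions of the variables $Y_j$. Now $U_j$ has entries in $\mathcal F_j$, and $T$ is an element of $\bigotimes_j\mathcal F_j^m$, the tensor product being over $\F_3$. Let $V_j\subseteq\mathcal F_j^m$ be the image under $U_j$ of the vectors in $\mathcal F_j^r$ of degree at most $D$. By \eqref{eq:base},
\[
T\in\bigcap_j\bigl(\mathcal F_1^m\otimes\dots\otimes V_j\otimes\dots\otimes\mathcal F_d^m\bigr)=\bigotimes_jV_j .
\]
Doing this for every setting of the fixed variables gives $T=\mathbf UM$, where $M$ has degree at most $D$ in each set $Y_j$. Multiplication by $U_j$ does not raise the degree in any other $Y_{j'}$. We may therefore apply \eqref{eq:raise} to each index in turn. If $M\ne0$, then $\deg M+d=\deg T\le d+1$.

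\textbf{3. The auxiliary arrays are forced.}
Apply the formulas that define the standard solution to the present $y$ and $M$. They give candidates for $H_j,H_j',H_j''$ of degree at most $D$. By injectivity, and induction on $j$ along each chain, the actual arrays equal these candidates. Hence \eqref{eq:ends} holds. The last equation of \eqref{eq:square}, with $d$ more applications of \eqref{eq:raise}, gives $M_\alpha^2=\mathbf 1_A(\alpha)$.

\textbf{4. Counting.}
Thus $M_\alpha=0$ outside $A$. Each of the $n$ functions $y_t$ and $M_\alpha$, $\alpha\in A$, is $\pm1$ or $\pm x_v$. By \eqref{eq:sum}, their sum is $x_1+\dots+x_n$. Every variable must occur among them, so each occurs exactly once and with positive sign. This defines $\pi$, and the solution is $P_*^\pi$ by Step~3. Finally, $y$ and $T$ determine $M$ by \eqref{eq:raise}, so $\pi$ is unique.
\end{proof}

\subsection{Locally Testable Encodings}\label{sec:code}
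All constants in this subsection are absolute. A \emph{weighted set} is a finite set $I$ with a probability measure $\mu$. It has \emph{size} at most $S$ if $\mu(a)\ge1/S$ for all $a\in I$. Distances between words indexed by $I$ are measured by $\mu$. A \emph{local test} reads $O(1)$ positions non-adaptively, and each of its queries hits each $a$ with probability $O(\mu(a))$. It is \emph{strong} for a set $\mathcal C$ of words if it accepts every member of $\mathcal C$ and rejects any $w$ with probability $\Omega(\dist(w,\mathcal C))$. A \emph{block} is a set of positions of equal weight and total weight $\Omega(1)$.

\begin{lemma}\label{lem:linear}
Let $V\subseteq\F_3^R$ be a subspace, $R\ge2$. There is a weighted set $I$ of size $R^{O(1)}$ containing $[R]$ as a block, and a linear map $\Pi:V\to\F_3^I$ with $\Pi(u)|_{[R]}=u$, such that $\Pi(V)$ has a strong linear local test.
\end{lemma}
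\begin{proof}
Notation is local to this proof. We temporarily allow the symbols outside $[R]$ to lie in $\F_3$-spaces of dimension at most $b$, and speak of a \emph{scheme of width $b$}. Size at most $S$ will also require each outcome of the test's randomness to have probability at least $1/S$. In proving soundness, we may assume that the rejection probability $\eta$ is below a small constant.

\textbf{1. Width $1$ and size $R\cdot3^{O(1+\dim V)}$.}
Append to $u$ the table $p(\phi)=\phi(u)$, for $\phi\in V^*$, with total weight $1/2$. Run the linearity test on $p$. For uniform $i$ and $\phi$, also compare the $i$th input symbol with $p(\phi+\phi_i)-p(\phi)$, where $\phi_i(u)=u_i$. The first check puts $p$ within $O(\eta)$ of the table of some $u\in V$. The second puts the input within $O(\eta)$ of $u$.

\textbf{2. Width $\mathrm{polylog}\,R$ and size $R^{O(1)}$.}
Let $t=\max(2,\lceil\log_2R\rceil)$ and $k=\lceil\log R/\log t\rceil\le t$. Take a field $F$ of characteristic $3$ and order $\Theta(t^4)$, with a large implied constant. Take $H\subset F$ of size $t$. Then $|F|^k=R^{O(1)}$.

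Embed $[R]$ in $H^k$ and extend vectors by zero. The space $V$ is the kernel in $\F_3^{H^k}$ of a square matrix $B$. A hat denotes the polynomial extension with individual degrees below $t$. For $u\in V$, define a vector $p$ of polynomials in $v=(y,z)\in F^{2k}$, with components $p_0=\hat u(z)$ and
\begin{align*}
a_0&=\hat B(y,z)\,p_0, & a_j&=\textstyle\sum_{\xi\in H}a_{j-1}|_{z_j=\xi},\\
b_0&=\widehat{\mathrm{Id}}(y,z)\,(p_0^3-p_0), & b_j&=\textstyle\sum_{\xi\in H}b_{j-1}|_{z_j=\xi},
\end{align*}
for $1\le j\le k$. It also satisfies
\begin{gather*}
a_k=b_k=0,\qquad p_0(y,z)=p_0(0,z),\\
p_0=\textstyle\sum_{\xi\in H}l_\xi(z_j)\,p_0|_{z_j=\xi}\qquad(1\le j\le k),
\end{gather*}
where the $l_\xi$ are the Lagrange polynomials of $H$.

Conversely, any solution of these displayed identities comes from a unique $u\in V$. Indeed, the last two identities give $p_0=\hat u$ for some $u\in F^{H^k}$. Then $b_k=0$ gives $u^3=u$, and $a_k=0$ gives $Bu=0$.

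The identities are $\F_3$-linear in $p$. At a given $v$, they involve only the values of $p$ on a list $X(v)$ of $kt+2$ points. Solutions have total degree at most $e=5kt$. A vector of degree at most $e$ that is not a solution violates an identity of degree at most $4e$, and so fails for at least half of all $v$.

The encoding has five parts of equal weight, each uniformly weighted. The first two are $u$ and the point table $v\mapsto p(v)$. The others list the restrictions $p\circ\psi$ to the following curves $\psi$, where $v,v'$ range over $F^{2k}$:
\begin{enumerate}
\item[(a)] the lines $v+\xi v'$;
\item[(b)] the curves of degree at most $kt+2$ that pass through $X(v)$ and $v'$ at fixed parameter values;
\item[(c)] the lines $(1-\xi)(0,z)+\xi v'$, for $z\in[R]$.
\end{enumerate}
A curve symbol is a vector of univariate polynomials. Their degree is at most $e$ in (a) and (c), and at most $e(kt+2)$ in (b). In (b) we allow only the subspace of symbols that satisfy the identities at $v$.

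The test picks one curve of each kind and compares its symbol with the point table at a random parameter. In (b) and (c) it avoids the parameters of $X(v)$ and of $(0,z)$, so the queried point is uniform. In (c) it also compares input symbol $z$ with the $p_0$ component at $\xi=0$.

Apply the line test to every $F$-linear combination of the components. By Lemma~\ref{lem:vector}, the point table is within $4\eta$ of a vector $p$ of degree at most $e$. A symbol other than $p\circ\psi$ differs from it on at least half of the allowed parameters. Hence all but an $O(\eta)$ fraction of the curve symbols are restrictions of $p$. By (b), $p$ comes from some $u\in V$. By (c), the input is within $O(\eta)$ of $u$.

\textbf{3. Composition.}
Take an outer scheme of width $b$, and add to its test an extra query drawn from $\mu$. Encode each symbol by a linear code of common length $O(b^2)$ and relative distance at least $1/3$. Input symbols are stored once and regarded as repeated. For each outcome $\tau$ of the test, the concatenated encodings of accepted answers form a subspace $V_\tau$, of dimension $O(b)$ and length $O(b^2)$. Append the additional positions of an inner scheme for $V_\tau$.

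The encoding of symbol $a$ shares the weight $\mu(a)$ equally among its positions. An appended position gets $\Pr[\tau]$ times its inner weight. We then normalize. The new test picks $\tau$ and runs the inner test. It is local and linear, and the sizes multiply up to a factor $O(b^2)$.

Let $\eta_\tau$ be the inner rejection probability, so that $\mathbb E\,\eta_\tau=\eta$. Decode each encoded symbol to a nearest codeword, obtaining an outer word $w'$. Suppose $\eta_\tau$ is below a small constant. Then $w'$ passes $\tau$, and the encoded symbols and appended positions of $\tau$ are within $O(\eta_\tau)$ of those prescribed by $w'|_\tau$. By Markov's inequality, $w'$ is rejected with probability $O(\eta)$, so it is within $O(\eta)$ of an outer codeword. It agrees with that codeword on all queries of $\tau$ except with probability $O(\eta)$. Averaging over $\tau$ bounds the errors in the appended positions by $O(\eta)$. The extra query gives the same bound for the encoded symbols.

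Compose scheme~2 with itself, which gives width $\mathrm{poly}(\log\log R)$, and then with scheme~1. The result has width $1$ and size $R^{O(1)}$.
\end{proof}

\begin{lemma}\label{lem:quadratic}
There is an absolute constant $C_0$ with the following property. Let $\mathcal S\subseteq\F_3^R$, $R\ge2$, be a nonempty set defined by equations of degree at most two. Let $\Lambda_1,\dots,\Lambda_6$ be linear maps from $\F_3^R$ to spaces of dimension at most $R$. There are a weighted set $I$ of size at most $R^{C_0}$, blocks $I_1,\dots,I_6$, and a map $\Gamma:\F_3^R\to\F_3^I$ of degree at most two such that:
\begin{enumerate}
\item $\Gamma(p)|_{I_j}=E_j(\Lambda_jp)$, where $E_j$ is a linear code of relative distance at least $1/3$, and is a repetition code if $\Lambda_j$ is scalar;
\item $\Gamma(\mathcal S)$ has a strong local test.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $E$ be a code of relative distance at least $1/3$ for vectors $\tilde p=(p_0,p)$. Write the equations as homogeneous linear equations in $Z=(1,p)\otimes(1,p)$. Let $V$ consist of all tuples
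\[
\bigl(p_0,\ E\tilde p,\ (E\otimes E)Z,\ E_1\Lambda_1p,\dots,E_6\Lambda_6p\bigr),
\]
where $\tilde p$ is arbitrary and $Z$ is any matrix satisfying those linear equations. Repeat the nine parts so that they have equal length, and apply Lemma~\ref{lem:linear}. Extend $\Pi$ linearly to all inputs, still retaining the input coordinates. Define $\Gamma(p)$ by substituting $p_0=1$ and $Z=\tilde p\otimes\tilde p$.

Run the test for $\Pi(V)$. Also check that a random copy of $p_0$ is $1$, and that a random entry $(a,b)$ of the third part is the product of entries $a$ and $b$ of the second, using random copies. A word rejected with small probability $\eta$ is within $O(\eta)$ of the encoding of some $(\tilde p,Z)$. If $p_0\ne1$ or $Z\ne\tilde p\otimes\tilde p$, the extra checks reject with probability at least $1/9-O(\eta)$. So this encoding lies in $\Gamma(\mathcal S)$.
\end{proof}

\subsection{Storing the Encoding in One Boolean Function}\label{sec:store}
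Fix $d\ge\max(100,30C_0)$ and put $c=1/d$. From now on constants may depend on $d$, and $n$ is sufficiently large.

After relabeling, the circuit for $g$ reads only variables among $x_1,\dots,x_s$. Add a \emph{gate unknown} to the system for each of its nodes. The node for input $t$ equals $y_t-1$, which is $0$ or $1$ in $\F_3$. A NAND gate with inputs $b,b'$ equals $1-bb'$. At each point, $y$ determines all gate unknowns. Let $p_*$ be $P_*$ extended by the gate values. There are $R=O(n^{2/d})$ unknowns in total.

Let $\mathcal S\subseteq\F_3^R$ be the solution set of the equations. Apply Lemma~\ref{lem:quadratic} with the following six maps:
\begin{center}
\begin{tabular}{ll}
$\Lambda_1$: the vector $y$, & $\Lambda_4$: the sum $L$,\\
$\Lambda_2$: the array $T$, & $\Lambda_5$: the unknown $\sigma$,\\
$\Lambda_3$: all non-gate unknowns, & $\Lambda_6$: the output node.
\end{tabular}
\end{center}
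By the choice of $d$, every $a\in I$ has $\mu(a)\ge n^{-1/10}$. Define the \emph{tables}
\[
G_a(x)=\Gamma(p_*(x))_a .
\]
Once the at most $n^c$ inputs of the circuit are fixed, $G_a$ has degree at most $2D$. The two indicator functions $[G_a=1]$ and $[G_a=-1]$ then have degree at most $e=4D$. Fix a power $K>e$ of $3$, and put
\begin{gather*}
N=\lfloor n^{1/5}\rfloor,\qquad \nu=n^{-1/4},\\
\slot(x)=\lfloor|x|/K\rfloor\bmod N .
\end{gather*}
Assign $\lfloor\delta\mu(a)N/4\rfloor$ slots to each pair $(a,\zeta)\in I\times\{-1,1\}$, using no slot twice. This number is positive and is $\Theta(\delta\mu(a)N)$. The remaining slots are \emph{free}. Define
\[
f(x)=\begin{cases}
[G_a(x)=\zeta]&\text{if $\slot(x)$ is assigned to $(a,\zeta)$},\\
g(x)&\text{if $\slot(x)$ is free}.
\end{cases}
\]
Slots are invariant under permutations, so $f^\pi$ is given by the same formula with $G_a^\pi$ and $g^\pi$.

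To \emph{move $x$ to slot $j$}, take $t\in\{0,\dots,N-1\}$ congruent to $j-\slot(x)$ modulo $N$. Choose uniformly random disjoint sets $B_1,\dots,B_{K+e}$, each of size $t$, among the $+1$ coordinates of $x$. The points $x^Z$ with $|Z|=K$ have weight $|x|+Kt$ and lie in slot $j$. In the exceptional case $|x|>3n/4$, take all the sets empty.

\begin{lemma}\label{lem:move}
Each slot has measure $(1+O(\nu))/N$. Moreover, the following hold, with closeness measured in total variation.
\begin{enumerate}
\item If a uniform $x$ is moved to a fixed slot, each $x^Z$ is $O(\nu)$-close to uniform on that slot.
\item If $x$ is uniform on a fixed slot and is moved to a uniformly random slot, each $x^Z$ is $O(\nu)$-close to uniform on $Q$.
\item The sets $B_i$ meet any fixed set of at most $n^c$ coordinates with probability $O(\nu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\omega(k)=2^{-n}\binom nk$. The weights $k$ with $|k-n/2|>n^{0.55}$ have total probability $\exp(-\Omega(n^{0.1}))$ and can be ignored. For the other weights, the formula $\omega(k+1)/\omega(k)=(n-k)/(k+1)$ gives
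\[
\omega(k')=(1+O(\nu))\,\omega(k)\quad\text{if }|k'-k|\le KN .
\]
This yields the measure of a slot. In both experiments $x^Z$ is uniform given its weight, by symmetry. In the first, a weight $k$ of the target slot has probability $\sum_{t<N}\omega(k-Kt)=(1+O(\nu))N\omega(k)$. In the second, $k$ is reached from exactly one weight $k-Kt$ of the starting slot, and has probability $(1+O(\nu))\omega(k)$. The probability in the last item is $O(n^cN/n)$.
\end{proof}

At most $\delta N/2$ slots are assigned. Hence $\dist(f,g)\le\delta$, which is item~1 of Theorem~\ref{thm:main}.

Given an oracle $h$, define $\mathrm{Read}(a,x)$ as follows. For each $\zeta\in\{-1,1\}$, move $x$ to a random slot assigned to $(a,\zeta)$ and compute $b_\zeta=\sum_{|Z|=K}h(x^Z)$ in $\F_3$. Return $b_1-b_{-1}$. This takes $O(1)$ non-adaptive queries.

\begin{lemma}\label{lem:read}
Let $\beta=\dist(h,f^\pi)$. For $a\sim\mu$ and an independent uniform $x$,
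\[
\Pr[\mathrm{Read}(a,x)\ne G_a^\pi(x)]=O(\beta/\delta+\nu).
\]
\end{lemma}
\begin{proof}
Each slot is chosen with probability $O(1/(\delta N))$. By Lemma~\ref{lem:move}, all queries see the values of $f^\pi$ except with probability $O(\beta/\delta+\nu)$. Both moves avoid the inputs of the permuted circuit except with probability $O(\nu)$. When both events occur, Lemma~\ref{lem:identity} gives $b_\zeta=[G_a^\pi(x)=\zeta]$.
\end{proof}

\subsection{The Tester}
One \emph{round} of the tester works with a random function $w:I\times Q\to\F_3$ whose entries are independent runs of $\mathrm{Read}$. An entry is computed only when it is needed. Using further independent randomness, the round performs the five steps below. In each step $x$ is uniform, and positions in a block are chosen uniformly.
\begin{enumerate}
\item[T1.] Run the test of Lemma~\ref{lem:quadratic} on $w(\cdot,x)$.
\item[T2.] For $j=1,2,3$, pick $a\in I_j$ and run the test of Lemma~\ref{lem:degree} on $w(a,\cdot)$, with degree $1$, $d+1$ and $D$ respectively.
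\item[T3.] Pick $a\in I_5$ and check that $w(a,x)=\sum_vx_v$.
\item[T4.] If $\slot(x)$ is free, pick $a\in I_6$ and check that $h(x)=w(a,x)$. If it is assigned to $(a,\zeta)$, move $x$ to a uniformly random slot and check that
\[
h(x)=\Bigl[\textstyle\sum_{|Z|=K}w(a,x^Z)=\zeta\Bigr].
\]
\item[T5.] Put $\lambda=\gamma/2$. Obtain $x'$ by negating each coordinate of $x$ independently with probability $\lambda/s$. Pick $a\in I_4$, and \emph{signal} if $w(a,x)\ne w(a,x')$.
\end{enumerate}
A round makes $O(1)$ non-adaptive queries to $h$. Each entry of $w$ that it requests has law at most a constant times $\mu\times\mathrm{uniform}$. In T4 this holds up to total variation $O(\nu)$, by Lemma~\ref{lem:move}.

For fixed $w$, let $\eta(w)$ be the probability that one of T1--T4 fails, and let $\theta(w)$ be the probability of a signal. Write $\bar\eta,\bar\theta$ for their means, and put
\[
\theta_0=\lambda(1-\gamma),\qquad\kappa=\lambda\gamma/2 .
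\]

\begin{lemma}[Completeness]\label{lem:complete}
If $\Delta(h,f)\le\beta$, then $\bar\eta=O(\beta/\delta+\nu)$ and $\bar\theta\ge\theta_0+\kappa-O(\beta/\delta+\nu)$.
\end{lemma}
\begin{proof}
Choose $\pi$ with $\dist(h,f^\pi)\le\beta$. By Lemma~\ref{lem:read}, all requested entries agree with $G^\pi$ except with probability $O(\beta/\delta+\nu)$. In that case T1--T3 pass. By Lemma~\ref{lem:identity}, T4 also passes, unless $h(x)\ne f^\pi(x)$ or its move meets the circuit inputs. The true function $L$ is a sum of $s$ distinct variables. It changes when exactly one of them is negated, which has probability at least $\lambda(1-\lambda)=\theta_0+\kappa$.
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
There is a constant $C_1$ such that, for every $h$ and $w$, at least one of the following holds:
\[
\theta(w)\le\theta_0+C_1\eta(w),\qquad \Delta(h,f)\le C_1(\eta(w)+\nu).
\]
\end{lemma}
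\begin{proof}
Write $\eta=\eta(w)$. We may assume that $\eta$ is below a small constant, since otherwise the second inequality is trivial. By T1, there are $p(x)\in\mathcal S$ such that
\begin{equation}\label{eq:decoded}
\Pr_{a\sim\mu,\ x}[w(a,x)\ne\Gamma(p(x))_a]=O(\eta).
\end{equation}

Fix $j\le3$. By \eqref{eq:decoded}, the test in T2 rejects $x\mapsto E_j(\Lambda_jp(x))_a$ with probability $O(\eta)$, on average over $a\in I_j$. Suppose that some coordinate of $\Lambda_jp$ violates a linear constraint of this test. Applying the constraint to the whole vector gives a nonzero vector, whose encoding is nonzero on at least a third of $I_j$. So with probability $1-O(\eta)$, all coordinates of $\Lambda_jp$ pass at once, and so do all their linear combinations. By Lemmas~\ref{lem:degree} and~\ref{lem:vector}, $\Lambda_jp$ agrees outside measure $O(\eta)$ with a vector of polynomials of the tested degree.

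Let $P$ be the vector obtained for $j=3$. Polynomials of degree at most $2D$ that agree outside measure $O(\eta)$ are equal. Therefore the $y$ and $T$ parts of $P$ are the vectors obtained for $j=1,2$, and $P$ satisfies every non-gate equation identically. By T3, its $\sigma$ coordinate is $\sum_vx_v$. Thus $P$ is admissible.

Suppose its function $L$ depends on fewer than $(1-\gamma)s$ variables. A union bound gives $\Pr[L(x)\ne L(x')]\le\theta_0$, so $\theta(w)\le\theta_0+O(\eta)$.

Otherwise $P=P_*^\pi$ by Theorem~\ref{thm:rigid}. Since $y$ determines the gates, $p=p_*^\pi$ outside measure $O(\eta)$. By \eqref{eq:decoded}, $w$ agrees with $G^\pi$ outside measure $O(\eta)$. By Lemmas~\ref{lem:identity} and~\ref{lem:move}, the value that T4 compares with $h(x)$ is therefore $f^\pi(x)$, except with probability $O(\eta+\nu)$. Hence $\dist(h,f^\pi)=O(\eta+\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
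Item~1 was proved above. For item~2, note that $\nu/\varepsilon\le n^{c-1/4}$ tends to zero.

Suppose $\Delta(h,f)\ge\varepsilon$. Call $w$ \emph{quiet} if $\eta(w)<\kappa\varepsilon/(8C_1)$. By Lemma~\ref{lem:sound}, every quiet $w$ has $\theta(w)\le\theta_0+\kappa/8$. Put $c_1=\kappa^2/(64C_1)$. If $w$ fails to be quiet with probability at least $\kappa/8$, then $\bar\eta\ge c_1\varepsilon$. Otherwise $\bar\theta\le\theta_0+\kappa/4$.

If instead $\Delta(h,f)\le\delta\varepsilon/C$ with $C$ large, Lemma~\ref{lem:complete} gives $\bar\eta\le c_1\varepsilon/4$ and $\bar\theta\ge\theta_0+3\kappa/4$.

Run $O(1/\varepsilon)$ independent rounds. Accept if the fraction of failed rounds is below $c_1\varepsilon/2$ and the fraction of signals is above $\theta_0+\kappa/2$. Chernoff's bound gives item~2.

For item~3, let $\pi\ne\mathrm{id}$. By Theorem~\ref{thm:rigid}, $P_*\ne P_*^\pi$, so these vectors differ on at least a $2^{-D}$ fraction of $Q$. The block $I_3$ then shows that $G$ and $G^\pi$ differ on a set of measure $\Omega(1)$. Apply Lemma~\ref{lem:read} to $h=f$, once with the identity and once with $\pi$. The same measure is $O(\dist(f,f^\pi)/\delta+\nu)$, so $\dist(f,f^\pi)=\Omega(\delta)$.
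\end{proof}

\section{Limits of Testability}
The tolerance in Theorem~\ref{thm:main} has the right order for constant $\varepsilon$. Let $g$ be a parity of $k\le n/2$ variables and $\dist(f,g)\le\delta<1/4$. A $(\delta,1/4)$-tester for $f$ accepts all parities of size $k$ and rejects all other parities, which requires $\Omega(k)$ queries \cite{bbm}. We next show that a polynomial bound on the circuit size is also necessary.

\begin{definition}[Profile of Order $q$]
The profile of $f$ of order $q$ is the collection of numbers
\[
\Pr_{\pi\in S_n}\bigl[f^\pi(x^1)=b_1,\dots,f^\pi(x^q)=b_q\bigr],
\]
for $x^1,\dots,x^q\in Q$ and $b\in\{0,1\}^q$.
\end{definition}

\begin{lemma}\label{lem:profile}
Let $f$ have a possibly adaptive $\varepsilon$-tester with $q$ queries. If the profiles of $h$ and $f$ of order $q$ differ by at most $2^{-q-2}$ in each entry, then $\Delta(h,f)<\varepsilon$.
\end{lemma}
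\begin{proof}
For fixed randomness, the tester is a decision tree, which we pad to have $2^q$ leaves at depth $q$. The probability that a random relabeling reaches a given leaf is an entry of the profile. So a random relabeling of $h$ is accepted with probability at least $2/3-1/4>1/3$.
\end{proof}

\begin{theorem}\label{thm:cover}
Let $n\ge4$, $q\ge1$ and $X=n^{2^{q+2}}$.
\begin{enumerate}
\item The functions with a $q$-query $\varepsilon$-tester are covered by $2^X$ Hamming balls of radius $\varepsilon$.
\item Let $k\le n$ and $2^k\ge16X$, and let $g$ be a uniformly random function of $x_1,\dots,x_k$. With probability at least $1-\exp(-2^k/16)$, no function within distance $1/8$ of $g$ has a $q$-query $1/8$-tester.
\end{enumerate}
\end{theorem}
\begin{proof}
A profile entry depends on $(x^1,\dots,x^q)$ only through the number of coordinates of each of the $2^q$ sign patterns. Round the entries down to multiples of $2^{-q-2}$. A rounded profile is described by $(q+3)2^q(n+1)^{2^q}\le n^{3\cdot2^q}$ bits. For each rounded profile of a testable function, choose one such function and take its $n!$ relabelings as centers. Lemma~\ref{lem:profile} gives item~1.

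The distance from $g$ to a fixed center is the average of $2^k$ independent variables in $[0,1]$ with mean $1/2$. By Hoeffding's inequality, it is at most $1/4$ with probability at most $\exp(-2^k/8)$. A union bound gives item~2.
\end{proof}

Every $k$-junta has a circuit of size $O(2^k)$. For each fixed $q$, there are therefore circuits of size $n^{O_q(1)}$ that are far from every $q$-query testable function. The two theorems also locate the threshold for juntas.

\begin{corollary}\label{cor:juntas}
For large $n$ and $k\le\frac c2\log_2n$, every $k$-junta is within $n^{-c}$ of a function with $O(1/\varepsilon)$-query $\varepsilon$-testers for all $\varepsilon\ge n^{-c}$. If $k/\log n\to\infty$, almost no $k$-junta is within $1/8$ of a function with an $O(1)$-query $1/8$-tester.
\end{corollary}

\section{Application to Subpopulation Invariants}
The profile of order $q$ is an invariant of a family of subpopulations. For each Venn diagram of $q$ node sets, it records how often each pattern of membership in the family occurs. It is a bounded-order relaxation of the SBI invariant of \cite{pal}.

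By Theorem~\ref{thm:main} and Lemma~\ref{lem:profile}, every family defined by a circuit of size $n^c$ is within $n^{-c}$ of a family that its profile of order $O(1/\varepsilon)$ identifies, up to relabeling and error $\varepsilon$. This applies to circuits of any depth. It applies to the parity of $\Theta(n^c)$ variables, which is outside $\mathrm{AC}^0$ and has Fourier degree and total influence $\Theta(n^c)$. These statements concern profiles, not message-passing networks.

Identification does not require symmetry either. If $f'$ is invariant under some $\pi\ne\mathrm{id}$, then $\dist(f,f^\pi)\le2\dist(f,f')$, so item~3 of Theorem~\ref{thm:main} gives $\dist(f,f')\ge\delta/(2C)$. For constant $\delta$, every function that we construct thus violates the criterion conjectured in \cite{bwy,cfgm}. The next result concerns all efficient criteria at once.

\begin{corollary}\label{cor:natural}
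Assume that there are pseudorandom generators with polynomial-size circuits and hardness $2^{t^{\Omega(1)}}$ on seeds of length $t$. Given $n$ and the truth table of a function $g$ of $k\le n$ variables, regard $g$ as a function on $Q$. No algorithm running in time $\mathrm{poly}(2^k,n)$ distinguishes the following cases for all large $k$:
\begin{enumerate}
\item some function within $n^{-c}$ of $g$ has a $1/8$-tester with at most $8C$ queries;
\item no function within $1/8$ of $g$ has a $1/8$-tester with at most $\frac13\log_2k$ queries.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $n=2^{\lceil\sqrt k\rceil}$. For large $k$, functions with circuits of any fixed polynomial size in $k$ are in case~1, by Theorem~\ref{thm:main}. For $q\le\frac13\log_2k$ we have $2^{q+2}\log_2n=O(k^{5/6})$, so almost all functions are in case~2, by Theorem~\ref{thm:cover}. The algorithm would define a property of truth tables that is decidable in time $2^{O(k)}$, holds for almost all functions, and fails for all functions with polynomial-size circuits. Razborov and Rudich \cite{rr} proved that no such property exists under the stated assumption.
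\end{proof}

\section{Conclusion}
After polynomial padding, every Boolean circuit is close to a function whose isomorphism class has a tolerant constant-query tester. Up to small distance, a circuit of size $n^c$ is sufficient for testability, and a description of length $n^{O(1)}$ is necessary. We have not closed the gap between these two conditions, and our constants are far from practical. The tester has two-sided error. It remains open which functions allow one-sided error, and which allow $\Delta(h,f)$ to be estimated to any fixed additive accuracy with a constant number of queries.

\begin{thebibliography}{99}
\bibitem{pal} M. Pal, ``A Boolean function-theoretic framework for expressivity in GNNs with applications to fair graph mining,'' arXiv:2601.12751, 2026.
\bibitem{xu} K. Xu, W. Hu, J. Leskovec, and S. Jegelka, ``How powerful are graph neural networks?'' in \emph{ICLR}, 2019.
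\bibitem{morris} C. Morris et al., ``Weisfeiler and Leman go neural: Higher-order graph neural networks,'' in \emph{AAAI}, 2019.
\bibitem{fkrss} E. Fischer, G. Kindler, D. Ron, S. Safra, and A. Samorodnitsky, ``Testing juntas,'' \emph{J. Comput. Syst. Sci.}, vol. 68, 2004.
\bibitem{bwy} E. Blais, A. Weinstein, and Y. Yoshida, ``Partially symmetric functions are efficiently isomorphism testable,'' \emph{SIAM J. Comput.}, vol. 44, 2015. arXiv:1112.5741.
\bibitem{cfgm} S. Chakraborty, E. Fischer, D. Garc\'ia-Soriano, and A. Matsliah, ``Junto-symmetric functions, hypergraph isomorphism and crunching,'' in \emph{CCC}, 2012.
\bibitem{abcgm} N. Alon, E. Blais, S. Chakraborty, D. Garc\'ia-Soriano, and A. Matsliah, ``Nearly tight bounds for testing function isomorphism,'' \emph{SIAM J. Comput.}, vol. 42, 2013.
\bibitem{bbm} E. Blais, J. Brody, and K. Matulef, ``Property testing lower bounds via communication complexity,'' \emph{Comput. Complexity}, vol. 21, 2012.
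\bibitem{bo} E. Blais and R. O'Donnell, ``Lower bounds for testing function isomorphism,'' in \emph{CCC}, 2010.
\bibitem{fischer} E. Fischer, ``The difficulty of testing for isomorphism against a graph that is given in advance,'' \emph{SIAM J. Comput.}, vol. 34, 2005.
\bibitem{bghsv} E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, and S. Vadhan, ``Robust PCPs of proximity, shorter PCPs, and applications to coding,'' \emph{SIAM J. Comput.}, vol. 36, 2006.
\bibitem{dr} I. Dinur and O. Reingold, ``Assignment testers: Towards a combinatorial proof of the PCP theorem,'' \emph{SIAM J. Comput.}, vol. 36, 2006.
\bibitem{ff} E. Fischer and L. Fortnow, ``Tolerant versus intolerant testing for Boolean properties,'' \emph{Theory Comput.}, vol. 2, 2006.
\bibitem{dgg} I. Dinur, O. Goldreich, and T. Gur, ``Every set in P is strongly testable under a suitable encoding,'' in \emph{ITCS}, 2019.
\bibitem{as} S. Arora and S. Safra, ``Probabilistic checking of proofs: A new characterization of NP,'' \emph{J. ACM}, vol. 45, 1998.
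\bibitem{almss} S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, ``Proof verification and the hardness of approximation problems,'' \emph{J. ACM}, vol. 45, 1998.
\bibitem{gs} O. Goldreich and M. Sudan, ``Locally testable codes and PCPs of almost-linear length,'' \emph{J. ACM}, vol. 53, 2006.
\bibitem{ggk} O. Goldreich, T. Gur, and I. Komargodski, ``Strong locally testable codes with relaxed local decoders,'' in \emph{CCC}, 2015.
\bibitem{ckm} J. W. Cooper, D. Kr\'al', and T. L. Martins, ``Finitely forcible graph limits are universal,'' \emph{Adv. Math.}, vol. 340, 2018.
\bibitem{klns} D. Kr\'al', L. M. Lov\'asz, J. A. Noel, and J. Sosnovec, ``Finitely forcible graphons with an almost arbitrary structure,'' \emph{Discrete Analysis}, 2020.
\bibitem{blr} M. Blum, M. Luby, and R. Rubinfeld, ``Self-testing/correcting with applications to numerical problems,'' \emph{J. Comput. Syst. Sci.}, vol. 47, 1993.
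\bibitem{fs} K. Friedl and M. Sudan, ``Some improvements to total degree tests,'' in \emph{ISTCS}, 1995. Numbering as in arXiv:1307.3975.
\bibitem{bss} M. Bafna, S. Srinivasan, and M. Sudan, ``Local decoding and testing of polynomials over grids,'' \emph{Random Struct. Algorithms}, vol. 57, 2020. Numbering as in arXiv:1709.06036.
\bibitem{rr} A. A. Razborov and S. Rudich, ``Natural proofs,'' \emph{J. Comput. Syst. Sci.}, vol. 55, 1997.
\end{thebibliography}

\end{document}
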